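# The number of stable rules of self-learning weighted voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable functions of Zuev and Ivanov, which are the limits of self-learning weighted voting, are counted. For $n$ uninformative channels they are the voting rules whose Chow parameters (Banzhaf powers) can serve as their weights. It is proved that there are at least $(\pi/2)^{n^2-O(n\log n)}$ of them, so the logarithm of their number has the same order $n^2$ as for all threshold functions. Any list of positive integer weights can be extended, by logarithmically many voters, to a rule in which power is exactly proportional to weight. For reliable channels with random reliabilities the monotone stable function is unique with overwhelming probability. If sufficiently good channels come in equally reliable pairs, there are again $2^{\Theta(n^2)}$.

## 1. Introduction

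It has been known since Penrose [1] and Banzhaf [2] that the influence of a voter need not be proportional to the voter's weight. Threshold logic met the same fact in another form: the Chow parameters determine a threshold function [3], but in general they are not weights for it.

The exceptional rules acquire a dynamical meaning in self-learning. Developing a principle of Pierce [4], Zuev and Ivanov [5] studied the "accelerated perceptron". After every vote it adds one to the weight of each channel that agreed with the collective decision and subtracts one from the others. They called a rule *stable* if the mean correction is itself a weight vector for the rule. According to Theorems 13–15 of [5], stable rules exist, the process settles at one of them, and for many reliable channels all the monotone ones have nearly collinear mean corrections. The same rules are the large-sample fixed points of iterative weighted majority voting [6].

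We ask how many stable rules there are. For the uniform distribution of votes these rules have appeared under several names.

- Houy and Zwicker [7] characterized the rules whose Banzhaf powers can serve as weights by spherical separability.
- Weinberger and Shayevitz [8] met them as the balanced threshold functions that are "strongly spectral threshold". They showed that such functions are self-predicting at low correlation, and found examples other than majority by computation.
- Arnell et al. [9] studied fixed points of the Banzhaf index in which all voters but one have equal weights.
- The rules also correspond to the local maxima of the Khintchine functional $E|\sum a_iy_i|$ on the sphere. Fang and Wang [10, Proposition B.2] observe that equal weights on an odd number of coordinates give such a maximum.

The last family has $2^{n-1}$ monotone members, and we know of no earlier lower bound that grows faster than exponentially.

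Our main result is that for large $n$ there are more than $2^{0.65n^2}$ monotone stable rules. For comparison, the number of all threshold functions is $2^{n^2(1+o(1))}$, by a theorem of Zuev [11]. The construction uses a committee of five voters and $O(\log n)$ auxiliary ones, and it leaves the remaining weights almost free.

Section 2 describes the model. Section 3 constructs stable functions with prescribed weights, and Section 4 counts them. Section 5 treats reliable channels, for which the answer is either $1$ or $2^{\Theta(n^2)}$ in two very similar random models.

## 2. Stable functions of a multichannel system

An equiprobable symbol $z\in\{-1,1\}$ is sent through $n$ channels with independent errors. The output $y_i$ of channel $i$ equals $z$ with probability $p_i\in[\frac12,1)$, and equals $-z$ otherwise. A decision rule $f:\{-1,1\}^n\to\{-1,1\}$ is *self-dual* if $f(-\mathbf y)=-f(\mathbf y)$. For such a rule the distribution of $f(\mathbf y)\mathbf y$ does not depend on $z$. We therefore take all expectations given $z=1$, so that the $y_i$ are independent with means $2p_i-1$.

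The self-learning process of [5] is
$$\mathbf a_{k+1}=\mathbf a_k+\operatorname{sign}(\mathbf a_k,\mathbf y_k)\,\mathbf y_k, \tag{1}$$
where $\mathbf y_k$ are the outputs in independent transmissions and $(\cdot,\cdot)$ is the scalar product.

**Definition 1** [5]. The *moment* of a self-dual function $f$ is $\boldsymbol\mu(f)=E[f(\mathbf y)\mathbf y]$. The function is *stable* if $f(\mathbf y)\,(\boldsymbol\mu(f),\mathbf y)>0$ for every $\mathbf y$.

Thus ties are excluded. The following simple theorem explains what is being counted. Its first part is in essence known from $L_1$ principal component analysis [12].

**Theorem 1.** (a) *The map $f\mapsto\boldsymbol\mu(f)/|\boldsymbol\mu(f)|$ is a bijection from the stable functions to the local maxima of $F(\mathbf a)=E|(\mathbf a,\mathbf y)|$ on the unit sphere. All these maxima are strict.*

(b) *If $f$ is stable and the process* (1) *starts at $L\boldsymbol\mu(f)$, then the probability that it uses the rule $f$ at every step tends to $1$ as $L\to\infty$.*

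**Proof.** (a) If $f$ is stable, then $F(\mathbf a)=(\mathbf a,\boldsymbol\mu(f))$ near $\boldsymbol\mu(f)/|\boldsymbol\mu(f)|$. So this point is a strict local maximum, and it determines $f$.

Conversely, let $\mathbf a$ be a local maximum. Take any self-dual $f$ with $f(\mathbf y)(\mathbf a,\mathbf y)\ge0$ for all $\mathbf y$. The linear function $(\cdot,\boldsymbol\mu(f))$ is at most $F$ and equals $F$ at $\mathbf a$. It therefore has a local maximum at $\mathbf a$ too, and $\boldsymbol\mu(f)=F(\mathbf a)\mathbf a$. If $(\mathbf a,\mathbf y)=0$ for some $\mathbf y$, reversing $f$ at $\pm\mathbf y$ would give another admissible function with a different moment. Hence there are no ties, and $f$ is stable.

(b) Consider the walk $\mathbf a_k'=L\boldsymbol\mu(f)+\sum_{j<k}f(\mathbf y_j)\mathbf y_j$. For each fixed $\mathbf y$, the sequence $f(\mathbf y)(\mathbf a'_k,\mathbf y)$ is a random walk with positive drift whose starting point tends to $+\infty$ with $L$. By the strong law of large numbers, all these $2^n$ walks stay positive with probability tending to $1$. On that event $\mathbf a_k=\mathbf a_k'$ for all $k$. □

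## 3. Stable functions with prescribed weights

In this section and the next, $p_1=\dots=p_n=\frac12$. Then $\boldsymbol\mu(f)$ is the vector of Chow parameters. For monotone $f$, the component $\mu_i$ is the probability that voter $i$ is decisive, that is, the Banzhaf power.

**Theorem 2.** *Let $u_1,\dots,u_m$ be positive integers with sum $\sigma$. There is a monotone stable function of at most $m+2\log_2\sigma+20$ variables for which $(\mu_1,\dots,\mu_m)$ is a positive multiple of $(u_1,\dots,u_m)$.*

In other words, any assembly can be enlarged, without changing the existing weights, so that the power of every member, old or new, is exactly proportional to the weight. The order $\log\sigma$ is necessary. Indeed, the numbers $2^{n-1}\mu_i$ are integers not exceeding $2^{n-1}$, so the list $(1,\sigma-1)$ requires $n>\log_2(\sigma-1)$.

The proof uses two devices and two lemmas.

The first device is the usual binary *scale*. For $K=2^k$, $k\ge1$, and $\mathbf r\in\{-1,1\}^k$, put $R(\mathbf r)=\sum_{j=1}^k2^{j-1}r_j$. This sum is uniformly distributed on the odd integers in $(-K,K)$.

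The second is a *committee* of five voters with votes $\mathbf s\in\{-1,1\}^5$. Put
$$\mathbf v=(5,3,3,1,1),\qquad \boldsymbol\xi=(1,-1,-1,1,1),\qquad \mathbf h=4\mathbf v-\tfrac35\boldsymbol\xi=\tfrac15(97,63,63,17,17).$$
Under the rule $\operatorname{sign}(\mathbf v,\mathbf s)$, voters of weights $5,3,1$ are decisive for $10,6,2$ of the $16$ votes of the others, respectively. Hence
$$E[\mathbf s\operatorname{sign}(\mathbf v,\mathbf s)]=\mathbf v/8. \tag{2}$$
The equation $(\mathbf v,\mathbf s)=1$ has three solutions: $\boldsymbol\xi$, $(-1,1,1,1,-1)$ and $(-1,1,1,-1,1)$. At the last two, $(\mathbf h,\mathbf s)=29/5$. If $(\mathbf v,\mathbf s)\ge3$, then $(\mathbf h,\mathbf s)\ge9$. Therefore
$$(\mathbf h,\boldsymbol\xi)=1,\qquad (\mathbf h,\mathbf s)\operatorname{sign}(\mathbf v,\mathbf s)>5\quad\text{for }\mathbf s\ne\pm\boldsymbol\xi. \tag{3}$$

We combine the committee with two scales. Each scale makes the mean decision linear in the other scale and in the remaining votes. The committee is chosen so that its own five conditions of proportionality reduce to one equation.

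**Lemma 1.** *Let $Z(\mathbf x)$ be a function of further votes $\mathbf x$, with odd integer values, such that $Z(-\mathbf x)=-Z(\mathbf x)$ and $|Z|<K$. Put $\delta=EZ^2-1-K^2/5$ and*
$$f(\mathbf x,\mathbf r,\mathbf r',\mathbf s)=\operatorname{sign}\bigl(Z(\mathbf x)+R(\mathbf r)+R(\mathbf r')+K(\mathbf h,\mathbf s)\bigr). \tag{4}$$
*Then $f$ is a self-dual Boolean function, and*
$$32K\,E[f\mathbf x]=E[Z\mathbf x],\qquad 32K\,E[fr_j]=32K\,E[fr'_j]=2^{j-1}, \tag{5}$$
$$32K\,E[f\mathbf s]=K\mathbf h-\frac{\delta}{2K}\,\boldsymbol\xi. \tag{6}$$

**Proof.** Write $R=R(\mathbf r)$ and $R'=R(\mathbf r')$. Since $|Z+R+R'|<3K$, it follows from (3) that $f=\operatorname{sign}(\mathbf v,\mathbf s)$ for $\mathbf s\neq\pm\boldsymbol\xi$. For $\mathbf s=\pm\boldsymbol\xi$ the argument of the sign in (4) is an odd integer. So there are no ties, and $f$ is self-dual.

Fix $\mathbf x$ and $\mathbf r$. The values of $f$ at the points $\mathbf s\ne\pm\boldsymbol\xi$ cancel in opposite pairs. The event $\mathbf s=\pm\boldsymbol\xi$ has probability $1/16$. Given this event, $V=R'+K(\mathbf h,\mathbf s)$ is uniform on the $2K$ odd integers in $(-2K,2K)$. For even $q$ with $|q|\le2K$ we then have $E\operatorname{sign}(q+V)=q/(2K)$. Taking $q=Z+R$ gives
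$$E[f\mid\mathbf x,\mathbf r]=\frac{Z(\mathbf x)+R(\mathbf r)}{32K}.$$
Together with the symmetry between $\mathbf r$ and $\mathbf r'$, this proves (5).

Next, $f$ differs from $\operatorname{sign}(\mathbf v,\mathbf s)$ only when $\mathbf s=\boldsymbol\xi$ and $Z+R+R'+K<0$, and at the opposite points. By (2),
$$E[f\mathbf s]=\frac{\mathbf v}8-\frac{\boldsymbol\xi}8\Pr\{Z+R+R'+K<0\}.$$
Write $R=2l-K+1$ and $R'=2l'-K+1$ with $0\le l,l'<K$. The inequality in braces becomes $l+l'<J$, where $J=(K-1-Z)/2\in\{0,\dots,K-1\}$. It has
$$\frac{J(J+1)}2=\frac{(K-Z)^2-1}8$$
solutions. Since $EZ=0$, the probability equals $(K^2+EZ^2-1)/(8K^2)$. Consequently
$$32K\,E[f\mathbf s]=4K\mathbf v-\frac{6K^2/5+\delta}{2K}\,\boldsymbol\xi,$$
which is (6). □

For example, $K=4$ and $Z=2x_1+x_2$ give, after reordering, the stable rule with weights
$$(155,\,101,\,101,\,27,\,27,\,4,\,4,\,4,\,2,\,2,\,2).$$
Its moment is exactly this vector divided by $256$.

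Every doubling of the prescribed weights costs two more scale voters. To avoid this cost in the counting problem, we allow the scales a coarse step $M$ and let $Z$ be a rounded weighted sum. The rounding is harmless if that sum is well distributed modulo $2M$. We measure this, in the manner of the Erdős–Turán inequality [13], by
$$D=\sum_{l=1}^{M-1}\frac1{\min(l,M-l)}\ \max_{i\le m}\prod_{j\le m,\ j\ne i}\Bigl|\cos\frac{\pi lu_j}M\Bigr|. \tag{7}$$

**Lemma 2.** *Let $M,u_1,\dots,u_m$ be positive integers and $K=2^k\ge32$. Suppose that*
$$u_1+\dots+u_m\le KM/20,\qquad (m+12)MD\le\tfrac12. \tag{8}$$
*Then there is a monotone stable function of $m+2k+9$ variables such that*
$$|32KM\mu_i-u_i|\le MD,\qquad i=1,\dots,m. \tag{9}$$

**Proof.** 1. *Choice of the function.* Take an odd integer $N$ with
$$\bigl|N-M^2(K^2/5+2/3)-1/3\bigr|\le1. \tag{10}$$
Then $K^2M^2/5\le N\le M^2(K^2/5+2)\le(0.45KM)^2$. In particular $N\ge u_1^2+\dots+u_m^2$. By Lagrange's four-square theorem there are integers $u_{m+1},\dots,u_{m+4}\ge0$ with $\sum_{j\le m+4}u_j^2=N$. The sum of all the $u_j$ has the parity of $N$, so it is odd, and
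$$\sum_{j\le m+4}u_j\le KM/20+2\sqrt N<KM. \tag{11}$$

Put $U=\sum_{j\le m+4}u_jx_j$. Since $U$ is odd, $U/M$ lies strictly between two consecutive even integers. Let $Z$ be the odd integer between them. By (11), $Z$ satisfies the conditions of Lemma 1. Define $f$ by (4), and define the nonnegative vector $\mathbf w$ by
$$(\mathbf w,\mathbf y)=U+MR(\mathbf r)+MR(\mathbf r')+KM(\mathbf h,\mathbf s),\qquad \mathbf y=(\mathbf x,\mathbf r,\mathbf r',\mathbf s).$$
We claim that
$$f(\mathbf y)(\mathbf w,\mathbf y)\ge1\quad\text{for all }\mathbf y. \tag{12}$$
For $\mathbf s\ne\pm\boldsymbol\xi$ this follows from (3) and (11). For $\mathbf s=\pm\boldsymbol\xi$ we have $(\mathbf w,\mathbf y)=U+Mq$ with $q$ even. This is an odd integer with the same sign as $Z+q$, which proves the claim. In particular, $f$ is monotone.

2. *The rounding error.* We have $Z=U/M+\rho(U)$. Here $\rho$ is the function on the odd integers with period $2M$ such that $\rho(t)=1-t/M$ for $0<t<2M$. The mean of $\rho^2$ over a period is $(1-M^{-2})/3$.

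Any function $G$ on the odd integers with period $2M$ has a finite Fourier expansion
$$G(t)=\sum_{l=0}^{M-1}c_le^{\mathrm i\pi lt/M},$$
where $c_0$ is its mean. The difference $G(t+2)-G(t)$ has coefficients $c_l(e^{2\pi\mathrm il/M}-1)$. For both $G=\rho$ and $G=\rho^2$, the absolute values of these differences sum to at most $4$ over a period. In both cases, therefore,
$$|c_l|\le\frac{4}{2M\sin(\pi l/M)}\le\frac1{\min(l,M-l)},\qquad 0<l<M.$$

Now $Ee^{\mathrm i\pi lU/M}=\prod_{j\le m+4}\cos(\pi lu_j/M)$. Inserting a factor $x_j$ in the expectation replaces one cosine by $\mathrm i$ times the sine. In either case the modulus is at most the maximum in (7). Hence
$$|E[x_j\rho(U)]|\le D\quad(j\le m+4),\qquad \Bigl|E\rho(U)^2-\frac{1-M^{-2}}3\Bigr|\le D. \tag{13}$$

3. *Stability.* We have
$$EZ^2=\frac N{M^2}+\frac2M\sum_{j\le m+4}u_jE[x_j\rho(U)]+E\rho(U)^2.$$
So (10), (11) and (13) give $|\delta|\le M^{-2}+3KD$.

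Write $32KM\boldsymbol\mu(f)=\mathbf w+\mathbf e$. By Lemma 1, the component of $\mathbf e$ at $x_j$ is $M\,E[x_j\rho(U)]$, which proves (9). The components on the scales vanish, and those on the committee form the vector $-M\delta\boldsymbol\xi/(2K)$. Thus
$$\sum_i|e_i|\le(m+4)MD+\frac{5M|\delta|}{2K}\le(m+12)MD+\frac5{2KM}<1.$$
By (12), $f(\mathbf y)(\mathbf w+\mathbf e,\mathbf y)>0$ for every $\mathbf y$, so $f$ is stable. □

**Proof of Theorem 2.** Apply Lemma 2 with $M=1$, so that $D=0$, and with the power of two $K$ satisfying $20\sigma\le K<40\sigma$. Then $\mu_i=u_i/(32K)$ for $i\le m$, and $2k+9<2\log_2\sigma+20$. □

## 4. The number of stable functions

Let $S(n)$ be the number of monotone stable functions of $n$ variables for $p_1=\dots=p_n=\frac12$.

**Theorem 3.** *There is a constant $C$ such that, for all $n\ge2$,*
$$(\pi/2)^{\,n^2-Cn\log n}\le S(n)\le2^{n^2}.$$
*In particular, $S(n)>2^{0.65n^2}$ for large $n$.*

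**Proof.** By Chow's theorem [3], a self-dual threshold function is determined by its moment. If the function is monotone, each of the numbers $2^{n-1}\mu_i$ lies in $\{0,\dots,2^{n-1}\}$. So there are at most $2^{n^2}$ such functions, stable or not.

For the lower bound we may assume that $n$ is large, since $S(n)\ge1$ (a dictator is stable). Let $K=2^k$ be the least power of two with $K\ge20n$, and put $m=n-2k-9$. By Bertrand's postulate there is an odd prime $M$ with
$$(\pi/2)^m m^{-4}\le M\le2(\pi/2)^m m^{-4}.$$
Choose $u_1,\dots,u_m$ independently and uniformly from $\{1,\dots,M\}$. The first condition in (8) always holds.

For $0<l<M$, the residues $lu_j \bmod M$ are independent and uniform. The mean of each factor in (7) is therefore
$$\kappa=\frac1M\sum_{|j|\le(M-1)/2}\cos\frac{\pi j}M=\frac1{M\sin(\pi/(2M))}=\frac2\pi\bigl(1+O(M^{-2})\bigr).$$
Bounding the maximum in (7) by a sum, we find that the mean of $D$ is at most
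$$2(1+\ln M)\,m\,\kappa^{m-1}=O\bigl(m^2(2/\pi)^m\bigr).$$
Hence the mean of $(m+12)MD$ is $O(1/m)$. By Markov's inequality, at least half of the $M^m$ vectors $(u_1,\dots,u_m)$ satisfy (8).

For each of these vectors Lemma 2 gives a monotone stable function of $n$ variables. By (8) and (9), $u_i$ is the integer nearest to $32KM\mu_i$, so different vectors give different functions. Consequently
$$S(n)\ge\tfrac12M^m\ge\tfrac12(\pi/2)^{m^2}m^{-4m}.$$
It remains to note that $m=n-O(\log n)$ and $\log_2(\pi/2)=0.6514\ldots$ □

Since $n!=2^{O(n\log n)}$, the same bounds hold for rules counted up to a renaming of voters. Since stability is given by finitely many strict inequalities, they also hold when all the $p_i$ are sufficiently close to $\frac12$, depending on $n$.

By Theorem 1, the Khintchine functional has $2^{\Theta(n^2)}$ strict local maxima on the sphere. Theorem 3 likewise gives the order $2^{\Theta(n^2)}$ for the number of fixed points of the Banzhaf index considered in [9]. With [8, Proposition 5.1], it gives the same order for the threshold functions that are self-predicting at low correlation.

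## 5. Self-learning with reliable channels

Fix $\frac12<p_-<p_+<1$. In this section $n$ is sufficiently large, and $\gamma$ denotes positive constants depending only on $p_-$ and $p_+$.

For reliabilities in $[p_-,p_+]$, Theorem 15 of [5] says that the moments of all monotone stable functions are exponentially close to one ray. This does not settle whether there is one such function or many. Both cases occur.

**Theorem 4.** *If $p_1,\dots,p_n$ are chosen independently and uniformly from $[p_-,p_+]$, then with probability at least $1-e^{-\gamma n}$ there is exactly one monotone stable function.*

**Theorem 5.** *Let $n=2d$ independent channels be divided into $d$ pairs, the two channels of each pair having the same reliability.*

(a) *For some choice of the $d$ reliabilities in $[p_-,p_+]$, the number of monotone stable functions is at least $S(d)\ge(\pi/2)^{n^2/4-O(n\log n)}$.*

(b) *If $p_->(3+\sqrt3)/6=0.788\ldots$ and the $d$ reliabilities are chosen independently and uniformly from $[p_-,p_+]$, the same bound holds with probability at least $1-e^{-\gamma n}$.*

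We prepare both proofs together. Let the channels form $d$ groups of size $\nu$, where $\nu=1$ for Theorem 4 and $\nu=2$ for Theorem 5. Let $t_j$ be the average of the outputs in group $j$, and let $b_j=Et_j$. Thus $\mathbf t$ ranges over $\{-1,1\}^d$ or $\{-1,0,1\}^d$. The vector $\mathbf b$ ranges over $B=[\alpha,\beta]^d$, where $\alpha=2p_--1$ and $\beta=2p_+-1$.

Call $\mathbf c\in\mathbb R^d$ *generic* if $(\mathbf c,\mathbf t)\ne0$ for all $\mathbf t\ne0$. Let $\mathcal G$ be the finite set of functions $g(\mathbf t)=\operatorname{sign}(\mathbf c,\mathbf t)$ with generic $\mathbf c\in(\alpha^2/2,2)^d$, where $\operatorname{sign}0=0$. For $g\in\mathcal G$ put
$$C_g=\{\mathbf c:\ g(\mathbf t)(\mathbf c,\mathbf t)>0\text{ for all }\mathbf t\ne0\},\qquad \Phi_g(\mathbf b)=E[g(\mathbf t)\mathbf t].$$
The open cones $C_g$ are disjoint.

The existence argument in the next lemma is a variant of that in [5, Theorem 13].

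**Lemma 3.** *Let $\mathbf b\in B$. Every monotone self-dual function has its moment in $[\alpha^2,1]^n$. Moreover, $\Phi_g(\mathbf b)\in C_g$ for some $g\in\mathcal G$.*

**Proof.** Let $f$ be monotone and self-dual, and let $P(p)$ be the probability that $f=1$ when all reliabilities equal $p$. The Moore–Shannon inequality [14] states that $p(1-p)P'(p)\ge P(p)(1-P(p))$. Since $P(\frac12)=\frac12$, it gives $P(p)\ge p$ for $p\ge\frac12$. By monotonicity, $Ef\ge\alpha$ for $\mathbf b\in B$. Increasing functions of independent variables are nonnegatively correlated [15], so $\mu_i\ge Ef\cdot Ey_i\ge\alpha^2$.

It follows that $\Phi_g(\mathbf b)\in[\alpha^2,1]^d$ for all $g\in\mathcal G$. For $\nu=1$ this is immediate. For $\nu=2$, the function $g$ is the average of two monotone self-dual functions, obtained by slightly increasing the weight of one or the other channel of the first pair.

Choose $g\in\mathcal G$ maximizing $|\Phi_g(\mathbf b)|$, and put $\mathbf c=\Phi_g(\mathbf b)$. Any generic $\mathbf c'$ sufficiently close to $\mathbf c$ defines a function $g'\in\mathcal G$ with
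$$(\Phi_{g'}(\mathbf b),\mathbf c)=E|(\mathbf c,\mathbf t)|\ge(\Phi_g(\mathbf b),\mathbf c)=|\mathbf c|^2.$$
By maximality, $\Phi_{g'}(\mathbf b)=\mathbf c$. Therefore $E[(g'(\mathbf t)-g(\mathbf t))(\mathbf c',\mathbf t)]=0$. The expression in brackets is nonnegative, and it is positive wherever $g'\ne g$. Hence $g'=g$. All generic points near $\mathbf c$ thus define the same function $g$, which means that $\mathbf c\in C_g$. □

We now count solutions on average by a change of variables, as in formulas of Kac–Rice type.

**Lemma 4.** *There is $\eta\le e^{-\gamma d}$ such that $|\Phi_g(\mathbf b)_i-b_i|\le\eta$ for all $g\in\mathcal G$, $\mathbf b\in B$ and $i$. Moreover, for every measurable $A\subseteq\mathbb R^d$,*
$$\sum_{g\in\mathcal G}\operatorname{vol}\{\mathbf b\in B:\Phi_g(\mathbf b)\in C_g\cap A\}\le(1-d\eta)^{-d}\operatorname{vol}(A\cap B^+), \tag{14}$$
*where $B^+=[\alpha-\eta,\beta+\eta]^d$.*

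**Proof.** Let $g$ be defined by $\mathbf c\in(\alpha^2/2,2)^d$, and fix $j$. Whatever the outputs in group $j$, the event $g\ne1$ implies $\sum_{l\ne j}c_lt_l\le2$. This sum has independent terms in $[-2,2]$ and mean at least $\alpha^3(d-1)/2$. By Hoeffding's inequality [16], the conditional probability of $g\neq1$ is at most
$$\theta=\exp\Bigl(-\frac{(\alpha^3(d-1)/2-2)^2}{8(d-1)}\Bigr).$$

We have $\Phi_g(\mathbf b)-\mathbf b=E[(g(\mathbf t)-1)\mathbf t]$. The derivative of an expectation with respect to the mean of one output is half the difference of the two conditional expectations given that output. So, with $\eta=4\theta$, all components of $\Phi_g(\mathbf b)-\mathbf b$ and all their first partial derivatives are bounded in modulus by $\eta$ on $B$.

The Jacobian matrix of $\Phi_g$ therefore differs from the identity by at most $d\eta<1$ in operator norm. Since $B$ is convex, $\Phi_g$ is injective on $B$. Its Jacobian determinant is at least $(1-d\eta)^d$ in modulus, and its image lies in $B^+$. Hence the term of (14) corresponding to $g$ is at most $(1-d\eta)^{-d}\operatorname{vol}(C_g\cap A\cap B^+)$. Summing over the disjoint cones gives (14). □

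**Proof of Theorem 4.** Here $\nu=1$ and $d=n$. By Lemma 3, the monotone stable functions are exactly the $g\in\mathcal G$ with $\Phi_g(\mathbf b)\in C_g$, and their number $X$ is at least $1$. Taking $A=\mathbb R^n$ in (14), we see that the mean of $X$ over $B$ is at most
$$(1-n\eta)^{-n}\Bigl(1+\frac{2\eta}{\beta-\alpha}\Bigr)^n=1+O(n^2\eta).$$
Markov's inequality applied to $X-1$ gives $\Pr\{X\ge2\}=O(n^2\eta)$. □

**Proof of Theorem 5.** Write the outputs of pair $j$ as $t_j+x_j$ and $t_j-x_j$. The event $\mathbf t=0$ has probability
$$\tau=\prod_{j=1}^d\frac{1-b_j^2}2\le\tau_0:=\Bigl(\frac{1-\alpha^2}2\Bigr)^d.$$
Given this event, $\mathbf x$ is uniform on $\{-1,1\}^d$. Let $A$ be the set of all $\mathbf c$ such that $|(\mathbf c,\mathbf t)|\le d\tau_0$ for some $\mathbf t\ne0$.

We first show that there are at least $S(d)$ monotone stable functions whenever
$$\mathbf c:=\Phi_g(\mathbf b)\in C_g\setminus A\quad\text{for some }g\in\mathcal G. \tag{15}$$
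Let $\varphi$ be any stable function for the uniform distribution on $\{-1,1\}^d$, with moment $\boldsymbol\chi$. Put $f=g(\mathbf t)$ if $\mathbf t\ne0$, and $f=\varphi(\mathbf x)$ if $\mathbf t=0$. This function is self-dual.

Exchanging the channels of pair $j$ preserves the distribution and $\mathbf t$, and reverses $x_j$. So $E[g(\mathbf t)\mathbf x]=0$. It follows that $E[f\mathbf t]=\mathbf c$ and $E[f\mathbf x]=\tau\boldsymbol\chi$. The components of $\boldsymbol\mu(f)$ on pair $j$ are thus $c_j\pm\tau\chi_j>0$, and
$$(\boldsymbol\mu(f),\mathbf y)=2(\mathbf c,\mathbf t)+2\tau(\boldsymbol\chi,\mathbf x).$$
If $\mathbf t\ne0$, the first term dominates because $\mathbf c\notin A$, and the sign is $g(\mathbf t)$. If $\mathbf t=0$, the sign is $\varphi(\mathbf x)$. Hence $f$ is stable and monotone. Different $\varphi$ give different $f$.

(a) Put $\varepsilon=(\beta-\alpha)/4$ and $c_j=(\alpha+\beta)/2+\varepsilon2^{-j}$. If $\sum t_j\ne0$, then $|(\mathbf c,\mathbf t)|\ge\varepsilon$. If $\sum t_j=0$ and $\mathbf t\ne0$, then
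$$|(\mathbf c,\mathbf t)|=\varepsilon\Bigl|\sum_j2^{-j}t_j\Bigr|\ge\varepsilon2^{-d}.$$
For large $d$ we have $\varepsilon2^{-d}>d\tau_0$. So $\mathbf c\notin A$, and $\mathbf c$ defines some $g\in\mathcal G$. Since $\eta<\varepsilon$, the continuous map $\mathbf b\mapsto\mathbf c+\mathbf b-\Phi_g(\mathbf b)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, and that point satisfies (15).

(b) The set $A$ is a union of fewer than $3^d$ slabs. Each slab meets every line in a suitable coordinate direction in an interval of length $2d\tau_0$. Thus
$$\operatorname{vol}(A\cap B^+)\le3^d\cdot2d\tau_0\,(\beta-\alpha+2\eta)^{d-1}.$$
If (15) fails at $\mathbf b$, then Lemma 3 gives a function $g$ with $\Phi_g(\mathbf b)\in C_g\cap A$. By (14), the proportion of such $\mathbf b$ in $B$ is $O(d\,3^d\tau_0)$. This is exponentially small when $\alpha^2>1/3$, which is the assumed condition on $p_-$. □

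The functions built in this proof differ only when the two channels disagree in every pair, and they all have the same error probability. Their number is therefore consistent with the near collinearity found in [5].

## 6. Conclusions

Requiring a voting rule to reproduce its own weights restricts it far less than the known examples suggest. Any integer weights occur as part of such a rule (Theorem 2), and the number of such rules is at least a fixed power of the number of all threshold functions (Theorem 3). Each of them is a possible limit of self-learning (Theorem 1). For reliable channels the monotone limit is typically unique (Theorem 4), but equal reliabilities in pairs can restore the order $2^{\Theta(n^2)}$ (Theorem 5).

We have determined the order of $\log_2S(n)$, but not its leading constant. The limit points of $n^{-2}\log_2S(n)$ lie between $\log_2(\pi/2)$ and $1$, and we do not claim that either bound is sharp. We also leave open the count for an even number of identical channels of fixed reliability $p>\frac12$.
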